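# Rewinding Memorization with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide network that memorizes one labeling of its inputs and then another appears to forget the first: in the kernel limit, its predictions depend only on the last labels it has fitted. We ask whether its weights forget too, and prove that in three-layer ReLU networks of polynomial width they do not. We introduce a statistic that evaluates a smoothed image of the whole training trajectory. It is computed from the last checkpoint and the unlabeled training inputs, without the initialization. From it we recover, in polynomial time and in the correct order, every gradient step of any trajectory that does not come back close to itself. We also show that the original labels survive polynomially many rounds of memorizing random labels, however long each round lasts. The inputs need not be nearly orthogonal. Depth matters: in two-layer networks, recovering all steps is impossible in general, at any width.

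## 1 Introduction

Neural networks can fit arbitrary labels, so it is useful to know what a network has memorized and when. Forouzesh, Sedghi and Thiran (2022) showed that unlabeled data can be used to track memorization while training is running. Their analysis concerns a two-phase experiment. A network takes $k$ gradient steps on labels $y$, and then $\tilde k$ steps on random labels $\tilde y$ for the same inputs. In their kernel formula for the residual (their Theorem 1), the influence of $y$ decays geometrically with $\tilde k$.

This paper asks whether the tracking can be done afterwards. *Given only the last checkpoint and the unlabeled training inputs, can we tell what the network was fitting at earlier steps, even if those labels have since been overwritten?*

Linearization suggests that we cannot. A linearized network trained on $n$ inputs depends on its past through only $n$ numbers, the accumulated coefficients of the $n$ gradients. Once it interpolates $\tilde y$, these numbers are determined by $\tilde y$ and the initialization. Nothing about $y$ remains.

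The actual network behaves differently, even at widths where linearization predicts its outputs accurately. Each step leaves a small mark on the neurons that are about to switch on or off. Learning in the layer below then carries the marks of different steps to different places, where they can be read separately.

We establish the following results.

- We define a *readout* of the last checkpoint (Section 3). It approximates an explicit transform of the training trajectory, uniformly over all trajectories of bounded length (Theorem 1).
- An algorithm based on the readout recovers all steps and all intermediate outputs of any self-avoiding trajectory (Theorem 2).
- Memorizing random labels does not erase earlier labels. The width needed for recovery does not depend on the duration of the phases (Theorem 3).
- In a two-layer network, two preparatory steps can make the final weights depend on all later steps only through their sum (Proposition 2).

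**Related work.** The closest work is on reconstructing training data from weights. Haim et al. (2022) and Smorodinsky et al. (2024) use stationarity conditions at the end of training. Loo et al. (2024) prove that, at infinite width, the difference between final and initial weights determines the training set. These methods see one accumulated coefficient per sample. We assume the inputs are known and recover the individual terms of that sum, without the initialization. Krasheninnikov et al. (2025) and Kuditipudi et al. (2025) find empirical traces of training order in language models. We know of no earlier theorem that reconstructs a sequence of training steps from one checkpoint. Appendix A discusses further connections and credits the techniques we use.

## 2 Wide Networks Remember Their Steps

Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors and $G_{ij}=x_i^Tx_j$. We assume that, for some $\Delta\in(0,1/2]$,
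$$\Delta\le |G_{ij}|\le 1-\Delta\qquad(i\ne j).\tag{1}$$
With $\sigma(u)=\max\{u,0\}$, consider the network
$$h(x)=\frac{\sigma(Wx)}{\sqrt m},\qquad g(x)=Vh(x),\qquad f(x)=\frac{a^T\sigma(g(x))}{\sqrt m}.$$
The entries of $W\in\mathbb R^{m\times d}$, $V\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$ are initially independent standard Gaussians. As in Forouzesh et al., the output layer stays fixed. We train $\theta=(W,V)$ and set $\sigma'(0)=1$.

A *history* is a sequence $c(0),\dots,c(T-1)\in\mathbb R^n$, which acts by
$$\theta(t+1)=\theta(t)+\sum_{j=1}^n c_j(t)\,\nabla_\theta f(x_j)\big|_{\theta(t)}.\tag{2}$$
Its *length* is $\sum_t\|c(t)\|_1$. Let $\mathbf f(t)\in\mathbb R^n$ be the vector of outputs at step $t$. Gradient descent on the squared loss, with current labels $y(t)$, is the case
$$c(t)=\eta\,(y(t)-\mathbf f(t)).\tag{3}$$
Other losses, mini-batches, learning rate schedules and gradient ascent also have the form (2).

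The *position* of step $t$, measured from the end of training, is
$$\beta(t)=\sum_{t'=t}^{T-1}c(t'),\qquad \beta(T)=0.$$
A history is *$\gamma$-self-avoiding* if $\|\beta(t)-\beta(t')\|\ge\gamma$ whenever $0\le t<t'\le T$. Unmarked norms are Euclidean for vectors and spectral for matrices.

**Proposition 1 (Informal).** *At polynomial width, the last checkpoint and the unlabeled inputs determine every step of a self-avoiding history.*

Here is the intuition. Fix an input $x_i$ and a second-layer neuron $q$ whose preactivation at $x_i$ is close to zero. The rescaled preactivation $u=\sqrt m\,g(x_i)_q$ approximately obeys
$$u(t+1)=u(t)+\omega_q^Tc(t)+a_q\,c_i(t)\,\mathbb I\{u(t)\ge0\}.$$
The vector $\omega_q$ is nearly constant in time. When $a_q$ is small, it comes almost entirely from learning in the first layer, and it is nearly Gaussian across neurons.

Initially, $u$ is spread uniformly near zero. The drift $\omega_q^Tc(t)$ preserves this uniformity. The last term does not: it opens a gap, or creates an overlap, of size $|a_qc_i(t)|$ at zero. The remaining steps carry this mark to approximately $\omega_q^T\beta(t)$. Neurons with small output weights therefore display random one-dimensional projections of the trajectory. Section 4 makes this precise.

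## 3 Reading the History from the Last Checkpoint

For given weights, write $h_j=h(x_j)$, $g_j=g(x_j)$ and
$$D_j=\operatorname{diag}(\mathbb I\{Wx_j\ge0\}),\qquad s_j=a\circ\mathbb I\{g_j\ge0\},\qquad b_j=\frac{V^Ts_j}{\sqrt m},$$
where $\circ$ is the entrywise product. Then
$$\nabla_Vf(x_j)=m^{-1/2}s_jh_j^T,\qquad \nabla_Wf(x_j)=m^{-1/2}D_jb_jx_j^T.$$
The *velocity* of $\sqrt m\,g_i$ in the direction $\nabla_\theta f(x_j)$ is
$$\ell_{ij}=(h_i^Th_j)\,s_j+\frac{G_{ij}}{\sqrt m}\,VD_iD_jb_j\in\mathbb R^m.\tag{4}$$

Evaluate these quantities at the last checkpoint, and define $\hat\omega_q^{\,i}\in\mathbb R^n$ by
$$(\hat\omega_q^{\,i})_j=(\ell_{ij})_q-\mathbb I\{j=i\}(s_i)_q.$$
Let
$$\tau=m^{-1/24},\qquad Q=\{q:0\le a_q\le\tau\},\qquad Z=\sum_{q\in Q}a_q.$$
For a resolution $\rho>0$, let $\varphi_\rho(u)=(1-u^2/\rho^2)e^{-u^2/(2\rho^2)}$. The *readout* at $p\in\mathbb R^n$ is the vector $R^\rho(p)$ with entries
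$$R_i^\rho(p)=-\frac{\sqrt{\pi m}}{Z}\sum_{q\in Q}\varphi_\rho\big(\sqrt m\,(g_i)_q-p^T\hat\omega_q^{\,i}\big).\tag{5}$$

We also need some matrices that depend only on the inputs. For $w\sim\mathcal N(0,I_d)$, put
$$K_{ij}=\mathbb E[\sigma(w^Tx_i)\sigma(w^Tx_j)],\qquad P_{ijl}=\Pr(w^Tx_i\ge0,\ w^Tx_j\ge0,\ w^Tx_l\ge0).$$
The Gram matrix used by Forouzesh et al. is $H_{ij}=G_{ij}P_{iij}$. Let $B_{jl}$ be the probability that coordinates $j$ and $l$ of a $\mathcal N(0,K)$ vector are both nonnegative. Define
$$\Gamma=K+H,\qquad\Theta=\Gamma\circ B,\qquad(\Sigma_i)_{jl}=G_{ij}G_{il}P_{ijl}B_{jl}.$$
Here $\Theta$ is the tangent kernel of our network, and $\Gamma_{ii}=1$. Appendix B shows that $\Theta\succeq\lambda I$ and $\Sigma_i\succeq\lambda I$ for an explicit $\lambda$ of order $\Delta^5/\log^2(2n)$.

Algorithm 1 first uses a coarse resolution to locate the start of the trajectory. It then reads one step at a time, and each step tells it where to look for the next.

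> **Algorithm 1** Recovers the history
>
> 1. **Input:** last checkpoint, inputs $x_1,\dots,x_n$, parameters $\rho,\gamma$.
> 2. Set $p_0=R^{1/\rho^2}(0)$ and $t=0$.
> 3. **While** $\|p_t\|\ge\gamma/2$:
>    - output $\hat c(t)=R^\rho(p_t)$ and $\hat{\mathbf f}(t)=\mathbf f(T)-\Theta p_t$;
>    - set $p_{t+1}=p_t-\hat c(t)$ and increase $t$ by one.

The vector $\mathbf f(T)$ comes from a forward pass, so $T$ need not be known. Each readout takes time polynomial in $m,n,d$.

## 4 Recovery Analysis

Throughout, $C$ denotes a sufficiently large absolute constant, which may change between statements. Let
$$\chi_i^\rho(\xi)=\big(1+\xi^T\Sigma_i\xi/\rho^2\big)^{-3/2}.$$

**Theorem 1.** *Let $N\ge\max\{2,n,\Lambda,1/\Delta,1/\delta,\rho,1/\rho\}$ and $m\ge N^C$. With probability at least $1-\delta$ over the initialization, the following holds for all histories of length at most $\Lambda$, all $i$, and all $\|p\|\le N$:*
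$$\Big|R_i^\rho(p)-\sum_{t<T}c_i(t)\,\chi_i^\rho(\beta(t)-p)\Big|\le (N\log m)^C\,m^{-1/48}.$$

Appendix E contains the proof. The readout at $p$ thus sums the steps that were taken near position $p$. The bound involves neither $T$ nor $d$. Since one event covers all histories, the steps may even be chosen by an adversary who knows the initialization.

**Theorem 2.** *Let $M\ge\max\{10,n,\Lambda,1/\lambda,1/\gamma,1/\epsilon,1/\delta\}$, $\rho=M^{-14}$ and $m\ge M^C$. With probability at least $1-\delta$ over the initialization, the following holds for all $\gamma$-self-avoiding histories of length at most $\Lambda$. Algorithm 1 stops after exactly $T$ iterations, and for all $t<T$,*
$$\|\hat c(t)-c(t)\|\le\epsilon,\qquad\|\hat{\mathbf f}(t)-\mathbf f(t)\|\le\epsilon.$$

This is the formal version of Proposition 1, and it is proved in Appendix F.

## 5 Random Labels Do Not Erase Earlier Labels

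We return to the two-phase experiment and allow more phases. Fix times $0=k_0<k_1<\dots<k_J<k_{J+1}=T$. Run (3) with $0<\eta\le1/n$, using labels $y^{(l)}\in\{-1,1\}^n$ for $k_l\le t<k_{l+1}$. The labels are independent of the initialization. The schedule of Forouzesh et al. is the case $J=1$, with $y^{(1)}$ uniformly random.

Long phases end with exponentially small steps, so Theorem 2 does not directly give a polynomial width. However, it suffices to read the first step of each phase.

**Theorem 3.** *Let $M\ge\max\{2,n,J,1/\Delta,1/\eta,1/\delta\}$. There are algorithms, running in time polynomial in $m,n,d,T$, that take the last checkpoint, the inputs, $\eta$ and $M$, and have the following guarantees.*

*(a) If $m\ge M^C$, then $y^{(0)}$ is recovered exactly with probability at least $1-\delta$. The later labels and the times $k_l$ are arbitrary and unknown.*

*(b) Suppose in addition that $y^{(1)},\dots,y^{(J)}$ are drawn independently and uniformly, and that the times $k_l$ are given. Then all of $y^{(0)},\dots,y^{(J)}$ are recovered exactly with probability at least $1-\delta-M^C2^{-n}$.*

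*(c) If $T$ is given and $m\ge(2^TM)^C$, then for any schedule, the labels used at every step are recovered exactly with probability at least $1-\delta$.*

Appendix G gives the proof. In (a) and (b) the width is independent of the durations of the phases. Fitting the random labels more accurately therefore does nothing to hide the original ones.

## 6 On the Scope of the Phenomenon

**Depth:** Theorem 2 fails for the two-layer network $f(x)=m^{-1/2}\sum_ra_r\sigma(w_r^Tx)$ with fixed output weights.

**Proposition 2.** *Let $n\ge2$ and $G_{ij}=-1/(2n)$ for $i\ne j$. Train the two-layer network by (2), starting with $c(0)=4\Lambda\mathbf 1$ and $c(1)=-2\Lambda\mathbf 1$. Suppose the remaining steps have total length at most $\Lambda$. Then, for every width and every initialization, the final weights depend on the remaining steps only through their sum.*

The proof is in Appendix H. These inputs exist for $d\ge n$ and satisfy (1). If we append $(\Lambda/2)e_1$ and $(\Lambda/2)e_2$ in either order, we obtain two $(\Lambda/2)$-self-avoiding histories with identical final weights. The proposition relies on the preparatory steps, and makes no claim about two-layer training without them.

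**Inputs:** Condition (1) allows strongly correlated inputs and $n\gg d$. Its lower bound becomes unnecessary if the first layer has a bias. Indeed, replacing $x_i$ by $(x_i,1)/\sqrt2$ turns $|G_{ij}|\le1-\Delta$ into (1) with parameter $\Delta/2$.

**Architecture and optimizer:** We treat exactly three layers, and we use the fact that some output weights are small. Momentum, weight decay and Adam are not of the form (2).

**Width:** Our polynomials have very large degree, and we have not optimized them. We do not claim that Algorithm 1 works at practical widths.

## 7 Conclusion

The outputs of a wide ReLU network follow a kernel model that keeps only the sum of the training steps. We have shown that, with three layers, the weights keep the individual steps, and that unlabeled inputs suffice to read them. Labels that were overwritten by memorizing random ones can therefore be recovered from the last checkpoint. The smallest width at which this is possible remains open.

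## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
- S. Feng, F. Tramèr. Privacy backdoors: stealing data with corrupted pretrained models. ICML, 2024.
- M. Forouzesh, H. Sedghi, P. Thiran. Leveraging unlabeled data to track memorization. arXiv:2212.04461, 2022.
- A. Golatkar, A. Achille, S. Soatto. Forgetting outside the box. ECCV, 2020.
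- L. Graves, V. Nagisetty, V. Ganesh. Amnesiac machine learning. AAAI, 2021.
- N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
- D. Krasheninnikov, R. Turner, D. Krueger. Fresh in memory: training-order recency is linearly encoded in language model activations. 2025.
- R. Kuditipudi et al. Blackbox model provenance via palimpsestic membership inference. 2025.
- N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. IEEE J. Sel. Areas Inf. Theory, 2020.
- G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.
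- F. Williams et al. Gradient dynamics of shallow univariate ReLU networks. NeurIPS, 2019.
- How many bits do activation crossings reveal in ReLU training? arXiv:2612.21363, 2026.
- MUSO: achieving exact machine unlearning in over-parameterized regimes. arXiv:2410.08557, 2024.

## A Further Related Work

**Unlearning.** Random relabeling is a standard unlearning heuristic (Graves et al., 2021). Golatkar et al. (2020) derive a forgetting procedure from the linearized network, and MUSO (2024) studies exact unlearning by relabeling in over-parameterized models. Theorem 3 concerns information that linearization discards.

**Activation boundaries.** Williams et al. (2019) show that the kinks of univariate ReLU networks can accumulate at training inputs. Feng and Tramèr (2024) design corrupted neurons that store one gradient and then switch off, whereas our initialization is Gaussian. The preprint arXiv:2612.21363 asks how much information about a two-layer initialization, beyond its function and kernel, is needed to predict future training.

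**Techniques.** The kernel description of the outputs goes back to Jacot et al. (2018); see also Arora et al. (2019). Counting $m^{2/3}$ sign changes and controlling them through sparse vectors follows Allen-Zhu et al. (2019). Gaussian conditioning is used as in Bolthausen (2014), and entrywise powers of Gram matrices as in Oymak and Soltanolkotabi (2020).

## B Preliminaries

### B.1 Properties of the kernel matrices

By the arc-cosine formulas (Cho and Saul, 2009), $K_{ij}=\kappa(G_{ij})$, where $\kappa(1)=1/2$ and $\kappa'(t)=(\pi-\arccos t)/(2\pi)$. The function $\kappa$ is nonnegative and increasing, with $\kappa'\ge1/4$ on $[0,1]$. Hence $2K$ is a correlation matrix whose off-diagonal entries lie in $[0,1-\Delta/2]$. Moreover,
$$B_{jl}=\frac14+\frac{\arcsin(2K_{jl})}{2\pi}.$$

The Taylor coefficients of $\arcsin$ are nonnegative, and the one of odd degree $r$ is at least $r^{-2}$. Let $r$ be the least odd integer with $r\ge2\log(2n)/\Delta$. Gershgorin's theorem gives $(2K)^{\circ r}\succeq I/2$. The Schur product theorem then gives $B\succeq I/(4\pi r^2)$.

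For a positive semidefinite $X$ we have $X\circ B\succeq\lambda_{\min}(B)\operatorname{diag}(X)$. Apply this to $\Gamma$ and to $(G_{ij}G_{il}P_{ijl})_{j,l}$. The latter has diagonal entries $G_{ij}^2\kappa'(G_{ij})\ge\Delta^3/(2\pi)$. With $\lambda=\Delta^3/(8\pi^2r^2)$, and using traces for the upper bounds, we obtain
$$\lambda I\preceq\Theta\preceq \tfrac n2I,\qquad\lambda I\preceq\Sigma_i\preceq nI.$$
Consequently,
$$0\le1-\chi_i^\rho(\xi)\le\frac{3n\|\xi\|^2}{2\rho^2},\qquad\chi_i^\rho(\xi)\le\Big(\frac{\rho}{\sqrt\lambda\,\|\xi\|}\Big)^3.\tag{6}$$

### B.2 Conventions and lemmas

Let $N$ be as in Theorem 1. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le(N\log m)^{C'}Y$ for an absolute constant $C'$. *High probability* means failure probability $\lesssim1/m$. The constant in $m\ge N^C$ is chosen last. Network quantities without a time argument now refer to the initialization.

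Let $\nu=\lceil m^{2/3}\rceil$. For $\xi\in\mathbb R^m$, let $\|\xi\|_{(\nu)}$ be the largest Euclidean norm of a restriction of $\xi$ to $\nu$ coordinates. This is a norm. A vector or diagonal matrix is *sparse* if it has $\lesssim\nu$ nonzero entries.

**Lemma 1.** *With high probability, the following hold for all $i,j,l$.*

*(a) We have $\|a\|\le2\sqrt m$ and $\|V\|\le3\sqrt m$. All entries of $a$ and $b_j$ are $\lesssim1$. Each of $Wx_j$ and $g_j$ has $\lesssim\nu$ entries in $[-m^{-1/3},m^{-1/3}]$.*

*(b) Up to errors $\tilde O(m^{-1/2})$,*
$$h_i^Th_j=K_{ij},\qquad\frac{\operatorname{tr}(D_iD_jD_l)}m=P_{ijl},\qquad\frac{s_j^Ts_l}m=B_{jl},$$
$$\frac{b_j^TD_iD_jD_lb_l}m=P_{ijl}B_{jl},\qquad\frac{h_i^TD_iD_jb_j}{\sqrt m}=0.$$

*(c) For every sparse $\xi$, with $D=D_iD_j$,*
$$\|V\xi\|_{(\nu)}\lesssim\sqrt\nu\,\|\xi\|,\qquad\Big\|\frac{VDV^T-(\operatorname{tr}D)I}{m}\,\xi\Big\|_{(\nu)}\lesssim\sqrt{\frac\nu m}\,\|\xi\|.$$

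**Lemma 2.** *On the event of Lemma 1, every history of length at most $N$ satisfies $\|g_j(t)-g_j\|\lesssim1$ for all $j,t$. There are vectors $\tilde\ell_{ij}(t)$ such that*
$$\sqrt m\,\big(g_i(t+1)-g_i(t)\big)=\sum_jc_j(t)\tilde\ell_{ij}(t),\tag{7}$$
$$\big\|\tilde\ell_{ij}(t)-\ell_{ij}-\Gamma_{ij}(s_j(t)-s_j)\big\|_{(\nu)}\lesssim m^{1/6}.\tag{8}$$
*The bound (8) also holds with $\ell_{ij}(t)$, $t\le T$, in place of $\tilde\ell_{ij}(t)$. Moreover,*
$$\|\mathbf f(t+1)-\mathbf f(t)-\Theta c(t)\|\lesssim m^{-1/6}\|c(t)\|.\tag{9}$$

## C Proof of Lemma 1

We use the following result of Davidson and Szarek (2001). For $r\ge r'$, all singular values of an $r\times r'$ standard Gaussian matrix lie within $\sqrt{r'}+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$.

**(a)** The bounds on $a$ and $V$ follow from this result and Gaussian tails. Given $W$ and $V$, for any unit vector $e$ determined by $W$, the variable $e^Tb_j$ is a centered Gaussian of variance at most $\|V\|^2/m\le9$. This bounds the entries of $b_j$. The entries of $Wx_j$ are independent standard Gaussians. Given $W$, those of $g_j$ are independent $\mathcal N(0,\|h_j\|^2)$, and $\|h_j\|^2$ concentrates at $1/2$. Chernoff's bound gives the counts.

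**(b)** The first two estimates follow from Bernstein's inequality over the rows of $W$. For the third, condition on $W$ and apply Bernstein's inequality over the second-layer neurons. The conditional mean is an orthant probability. It is within $\tilde O(m^{-1/2})$ of $B_{jl}$, because off-diagonal correlations stay $\Delta/4$ away from $\pm1$.

For the last two estimates, let $\Pi$ project onto the span of the $h_j$. Given $W$, the vectors $s_j$ depend only on $a$ and $V\Pi$. We may write $V(I-\Pi)=\tilde V(I-\Pi)$, where $\tilde V$ is standard Gaussian and independent of $(W,a,V\Pi)$. Put $\tilde b_j=m^{-1/2}\tilde V^Ts_j$. Then
$$b_j-\tilde b_j=\Pi b_j-\Pi\tilde b_j.$$
The rank of $\Pi$ is at most $n$. The observation in (a) gives $\|\Pi b_j\|\lesssim1$, and Gaussian tails give $\|\Pi\tilde b_j\|\lesssim1$. Replacing $b$ by $\tilde b$ therefore changes both expressions by $\tilde O(m^{-1/2})$.

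Given $(W,a,V\Pi)$, the rows of $(\tilde b_1,\dots,\tilde b_n)$ are independent centered Gaussians with covariance $(s_j^Ts_l/m)_{j,l}$. Bernstein's inequality and a Gaussian tail bound give the two estimates.

**(c)** A sparse vector splits into $\lesssim1$ vectors with at most $\nu$ nonzero entries each, so it suffices to treat these. Apply the singular value bound with $t=C\sqrt{\nu\log m}$, and take a union bound over index sets. Every $\nu\times\nu$ submatrix of $V$ then has norm $\lesssim\sqrt\nu$, which is the first claim.

The matrix $D$ selects a set of columns independently of $V$. Hence, for every set $F$ of at most $2\nu$ rows, all eigenvalues of $V_FDV_F^T$ equal $\operatorname{tr}D+\tilde O(\sqrt{m\nu})$. Take $F$ to be the union of the support of $\xi$ and any $\nu$ output coordinates. This gives the second claim. ∎

## D Proof of Lemma 2

**Displacements.** While $\|\theta(t)-\theta(0)\|_F\le10N$, we have $\|h_j(t)\|\le1$ and $\|V(t)\|\le4\sqrt m$. Each gradient in (2) then has Frobenius norm at most $10$. By induction, the displacement bound holds at all times. It follows that
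$$\|W(t)x_j-Wx_j\|\lesssim1,\qquad\|h_j(t)-h_j\|\lesssim m^{-1/2},\qquad\|g_j(t)-g_j\|\lesssim1.$$

A preactivation whose sign at time $t$ differs from its initial sign either started in $[-m^{-1/3},m^{-1/3}]$ or has moved by at least $m^{-1/3}$. There are $\lesssim\nu$ of each kind. Hence $D_j(t)-D_j$ and $\xi=s_j(t)-s_j$ are sparse, and $\|\xi\|\lesssim\sqrt\nu$. Also,
$$\|b_j(t)-b_j-m^{-1/2}V^T\xi\|\lesssim1,\qquad\|b_j(t)-b_j\|\lesssim\sqrt\nu.\tag{10}$$

**Velocities.** Let $\tilde D_i(t)$ be the diagonal matrix of difference quotients of $\sigma$ between $W(t)x_i$ and $W(t+1)x_i$, using $\sigma'$ where the two arguments coincide. Its entries lie in $[0,1]$, and $\tilde D_i(t)-D_i$ is sparse. The identity
$$g_i(t+1)-g_i(t)=(V(t+1)-V(t))h_i(t+1)+V(t)(h_i(t+1)-h_i(t))$$
gives (7), with
$$\tilde\ell_{ij}(t)=\big(h_i(t+1)^Th_j(t)\big)s_j(t)+\frac{G_{ij}}{\sqrt m}V(t)\tilde D\,b_j(t),\qquad\tilde D=\tilde D_i(t)D_j(t).$$

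Put $D=D_iD_j$. By Lemma 1(b) and (10), up to a vector of norm $\lesssim1$,
$$\tilde\ell_{ij}(t)-\ell_{ij}=K_{ij}\xi+\frac{G_{ij}}mVDV^T\xi+\frac{G_{ij}}{\sqrt m}V(\tilde D-D)b_j(t).\tag{11}$$
By Lemma 1(b,c), the middle term equals $H_{ij}\xi$ up to an error $\lesssim\nu/\sqrt m$ in $\|\cdot\|_{(\nu)}$. The vector $(\tilde D-D)b_j(t)$ is sparse. Its norm is $\lesssim\sqrt\nu$, by (10) and the bound on the entries of $b_j$. Lemma 1(c) therefore bounds the last term by $\tilde O(\nu/\sqrt m)$ in $\|\cdot\|_{(\nu)}$.

Since $\nu/\sqrt m\le2m^{1/6}$, this proves (8). The same argument, with $h_i(t)$ and $D_i(t)$, applies to $\ell_{ij}(t)$.

**Outputs.** Taking difference quotients in the second layer gives
$$\mathbf f_i(t+1)-\mathbf f_i(t)=\frac1m\sum_jc_j(t)\,\tilde s^T\tilde\ell_{ij}(t)$$
for a vector $\tilde s$ with $\|\tilde s-s_i\|\lesssim\sqrt\nu$. Equation (11) and $\|V\|\le3\sqrt m$ give $\|\tilde\ell_{ij}(t)-\ell_{ij}\|\lesssim\sqrt\nu$. Both $s_i$ and $\ell_{ij}$ have norm $\lesssim\sqrt m$. So, up to $\tilde O(m^{-1/6})$, the coefficient of $c_j(t)$ is
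$$\frac{s_i^T\ell_{ij}}m=(h_i^Th_j)\frac{s_i^Ts_j}m+G_{ij}\frac{b_i^TD_iD_jb_j}m=\Theta_{ij}+\tilde O(m^{-1/2}).$$
This proves (9). ∎

## E Proof of Theorem 1

Fix $i$; a union bound over $i$ is taken at the end. Write $\varphi=\varphi_\rho$, $\chi=\chi_i^\rho$ and $\hat\omega_q=\hat\omega_q^{\,i}$. Put
$$u_q(t)=\sqrt m\,g_i(t)_q,\qquad U_q=u_q(0),\qquad X_q=u_q(T)-p^T\hat\omega_q.$$
With high probability, $|Q|$ and $Z$ are within constant factors of $\tau m$ and $\tau^2m$, respectively. Let
$$\mathcal E=\tau^{5/2}\sqrt m=m^{19/48}.$$
Since $\mathcal E\sqrt m/Z\lesssim\tau^{1/2}=m^{-1/48}$, it suffices to prove
$$\sum_{q\in Q}\varphi(X_q)=-\frac Z{\sqrt{\pi m}}\sum_tc_i(t)\chi(\beta(t)-p)+\tilde O(\mathcal E).\tag{12}$$
All random events below concern only the initialization. This is why the result is uniform over histories.

**Step 1: independent drifts.** Let $v_q$ be row $q$ of $V$, viewed as a column vector. Let $\mathcal F$ be generated by $W$, $a$ and $(v_q)_{q\notin Q}$. Given $\mathcal F$, the rows indexed by $Q$ are independent standard Gaussians. Define the $\mathcal F$-measurable vectors
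$$\psi_j=\frac{G_{ij}}mD_iD_j\sum_{q'\notin Q}(s_j)_{q'}v_{q'}.$$
The restriction of $s_j$ to $Q$ has norm $\lesssim\tau^{3/2}\sqrt m$. Hence $\psi_j$ is within $\tilde O(\tau^{3/2})$ of $G_{ij}m^{-1/2}D_iD_jb_j$. Lemma 1(b) gives
$$\psi_j^T\psi_l=(\Sigma_i)_{jl}+\tilde O(\tau^{3/2}),\qquad h_i^T\psi_j=\tilde O(\tau^{3/2}).\tag{13}$$

For $q\in Q$, expanding (4) gives
$$(\ell_{ij})_q=\Big(h_i^Th_j+\frac{G_{ij}}mv_q^TD_iD_jv_q\Big)(s_j)_q+v_q^T\psi_j+\frac{G_{ij}}mv_q^TD_iD_j\sum_{q'\in Q\setminus\{q\}}(s_j)_{q'}v_{q'}.$$
The bracket is $\Gamma_{ij}+\tilde O(m^{-1/6})$ by Lemma 1(b,c). Given everything except $v_q$, the last term is a centered Gaussian with standard deviation $\lesssim\tau^{3/2}$. Thus, with high probability, for all $q\in Q$ and all $j$,
$$(\ell_{ij}-\Gamma_{ij}s_j)_q=v_q^T\psi_j+\tilde O(\tau^{3/2}),\qquad|v_q^T\psi_j|\lesssim1.\tag{14}$$

Let $v_q^\perp$ be the component of $v_q$ orthogonal to $h_i$. Define $\omega_q\in\mathbb R^n$ by
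$$(\omega_q)_j=\psi_j^Tv_q^\perp+\mathbb I\{j\ne i\}\,\Gamma_{ij}\,a_q\,\mathbb I\{h_j^Tv_q^\perp\ge0\}.$$
Given $\mathcal F$, all the variables $U_q$ and $\omega_q$, $q\in Q$, are mutually independent, and $U_q\sim\mathcal N(0,m\|h_i\|^2)$. By (13), $\omega_q$ is within $\tilde O(\tau)$ of a centered Gaussian vector with covariance $\Sigma_i+\tilde O(\tau^{3/2})$. In particular, $\max_{q\in Q}\|\omega_q\|\lesssim1$ with high probability.

For $Y\sim\mathcal N(0,s^2)$, direct integration gives $\mathbb E\varphi(Y)=(1+s^2/\rho^2)^{-3/2}$. Therefore
$$\mathbb E[\varphi(\omega_q^T\xi)\mid\mathcal F]=\chi(\xi)+\tilde O(\tau)\qquad(\|\xi\|\le6N).\tag{15}$$

**Step 2: uniform averages.** Let $\mathcal G$ be the set of points of $m^{-1}\mathbb Z^n$ with norm at most $3N$. Then $\log|\mathcal G|\lesssim1$. We claim that, with high probability, for all $\xi,\xi'\in\mathcal G$,
$$\Big|\sum_{q\in Q}\varphi(U_q+\omega_q^T\xi)\Big|\lesssim\mathcal E,\tag{16}$$
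$$\sum_{q\in Q}a_q\varphi'(U_q+\omega_q^T\xi)\,\mathbb I\{U_q+\omega_q^T\xi'\ge0\}=-\frac{Z\,\chi(\xi-\xi')}{\sqrt{\pi m}}+\tilde O(\mathcal E),\tag{17}$$
$$\#\{q\in Q:|U_q+\omega_q^T\xi|\le2N\tau\}\lesssim\tau^2\sqrt m.\tag{18}$$

Condition on $\mathcal F$ and on all $\omega_q$. In each of the three sums, the terms are independent, are $\lesssim1$, and have second moments $\lesssim m^{-1/2}$. By Bernstein's inequality and a union bound, every sum is within $\tilde O(m^{1/4})$ of its conditional mean. The mean in (18) is $\lesssim|Q|\tau/\sqrt m$, which proves (18).

The density of $U_q$ at $u$ is $(\pi m)^{-1/2}+\tilde O((1+u^2)/m)$. Since $\int\varphi=0$, the mean in (16) is $\lesssim1$, which proves (16). Integrating $\varphi'$ over a half-line shows that the mean in (17) is
$$-\frac1{\sqrt{\pi m}}\sum_{q\in Q}a_q\varphi(\omega_q^T(\xi-\xi'))+\tilde O(1).$$
Now apply Hoeffding's inequality to the $\omega_q$ given $\mathcal F$, together with (15) and another union bound. This gives (17), because $Z\tau/\sqrt m\lesssim\tau^3\sqrt m\le\mathcal E$.

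**Step 3: only neurons near zero matter.** By (7), (8) and (14), the vector $(X_q-U_q)_{q\in Q}$ is the sum of two vectors. The first has entries $\lesssim1$. The second has $\|\cdot\|_{(\nu)}$-norm $\lesssim m^{1/6}$, so only $\lesssim m^{1/3}$ of its entries exceed $1$ in absolute value.

Let $L$ be a sufficiently large fixed power of $N\log m$, and put
$$S=\{q\in Q:|U_q|\le L\}.$$
For $q\in Q\setminus S$ we have $|U_q+\omega_q^T\xi|\ge N\log m$ for all $\xi\in\mathcal G$. We also have $|X_q|\ge N\log m$, with $\lesssim m^{1/3}$ exceptions. At such arguments, $|\varphi|$ and $|\varphi'|$ are at most $1/m$. We may therefore replace $Q$ by $S$ on the left sides of (12), (16) and (17), at a cost of $\tilde O(\mathcal E)$.

For $j\ne i$, the variable $h_j^Tv_q^\perp$ is, given $\mathcal F$, a Gaussian of variance at least a constant times $\Delta$, independent of $U_q$. Chernoff's bound shows that, with high probability,
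$$|S|\lesssim\tau\sqrt m,\qquad\#\{q\in S:|h_j^Tv_q^\perp|\le2m^{-1/6}\}\lesssim m^{1/3}\quad(j\ne i).\tag{19}$$

**Step 4: the motion of these neurons.** We claim that for all $t$ and $j$,
$$\sum_{q\in S}\big|\tilde\ell_{ij}(t)_q-\mathbb I\{j=i\}s_i(t)_q-(\omega_q)_j\big|\lesssim\mathcal E,\tag{20}$$
and that the same holds for $\ell_{ij}(t)$. Since $\Gamma_{ii}=1$, there are only three sources of error.

1. As $|S|\le\nu$, the error in (8) contributes $\lesssim\sqrt{|S|}\,m^{1/6}\lesssim\tau^{1/2}m^{5/12}=\mathcal E$.
2. On $S$ we have $\|v_q-v_q^\perp\|\lesssim m^{-1/2}$. Using (14) and replacing $v_q$ by $v_q^\perp$ therefore contributes $\lesssim|S|\tau^{3/2}\lesssim\mathcal E$.
3. For $j\ne i$, the indicators $\mathbb I\{g_j(t)_q\ge0\}$ and $\mathbb I\{h_j^Tv_q^\perp\ge0\}$ may differ. This requires $|h_j^Tv_q^\perp|\le2m^{-1/6}$ or $|g_j(t)_q-(g_j)_q|\ge m^{-1/6}$. By (19) and Lemma 2, it happens for $\lesssim m^{1/3}\le\mathcal E$ neurons of $S$.

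This proves (20).

Let $\alpha(t)$ and $\bar p$ be the points of $\mathcal G$ nearest to $\beta(0)-\beta(t)$ and $\beta(0)-p$, respectively. Put
$$\Xi_q(t)=\sum_{t'<t}c_i(t')\,\mathbb I\{u_q(t')\ge0\},\qquad Y_q=U_q+\omega_q^T\bar p.$$
Note that $|\Xi_q(t)|\le N$. Summing (7) and using (20), we obtain
$$u_q(t)=U_q+\omega_q^T\alpha(t)+a_q\Xi_q(t)+r_q(t),\qquad X_q=Y_q+a_q\Xi_q(T)+r_q,\tag{21}$$
where $\sum_{q\in S}|r_q|\lesssim\mathcal E$ and, for each $t$, $\sum_{q\in S}|r_q(t)|\lesssim\mathcal E$.

**Step 5: expansion in the output weight.** Both $\varphi'$ and $\varphi''$ are $\lesssim1$, and $|S|\tau^2\lesssim\mathcal E$. Taylor's formula and (21) give
$$\sum_{q\in S}\varphi(X_q)=\sum_{q\in S}\varphi(Y_q)+\sum_tc_i(t)\sum_{q\in S}a_q\varphi'(Y_q)\,\mathbb I\{u_q(t)\ge0\}+\tilde O(\mathcal E).$$

For each $t$, replace the indicator by $\mathbb I\{U_q+\omega_q^T\alpha(t)\ge0\}$. By (21), the two differ only if $|U_q+\omega_q^T\alpha(t)|\le2N\tau$ or $|r_q(t)|>\tau$. By (18), there are $\lesssim\tau^2\sqrt m+\mathcal E/\tau$ such neurons, and each contributes $\lesssim\tau$. Since $\sum_t|c_i(t)|\le N$, the replacement costs $\tilde O(\mathcal E)$ in total.

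Finally, apply (16) and (17) with $\xi=\bar p$ and $\xi'=\alpha(t)$. We have $\bar p-\alpha(t)=\beta(t)-p+\tilde O(1/m)$, and $\chi$ has Lipschitz constant $\lesssim1$. This yields (12). ∎

## F Proof of Theorem 2

Apply Theorem 1 at the resolutions $\rho$ and $\rho^{-2}$, with $N=\rho^{-2}$ and failure probability $\delta/2$ each. For $m\ge M^C$, both readouts have Euclidean error at most $\rho^3$. Every step has norm at least $\gamma$, so $T\le\Lambda/\gamma\le M^2$.

We prove by induction that
$$\|p_t-\beta(t)\|\le(t+1)\rho^{5/2}.\tag{22}$$
For $t=0$, the first bound in (6) gives
$$\|p_0-\beta(0)\|\le\rho^3+\tfrac32n\Lambda^3\rho^4\le\rho^{5/2}.$$

Suppose (22) holds for some $t<T$. Then $p_t$ is within $M^2\rho^{5/2}<\gamma/2$ of $\beta(t)$. It is therefore at distance at least $\gamma/2$ from every other position, including $\beta(T)=0$, so the loop continues. Use the first bound in (6) for step $t$ and the second for all other steps:
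$$\|\hat c(t)-c(t)\|\le\rho^3+\tfrac32\Lambda nM^4\rho^3+\frac{8\Lambda\rho^3}{\lambda^{3/2}\gamma^3}\le M^7\rho^3=\rho^{5/2}.$$
This is at most $\epsilon$, and it gives (22) for $t+1$.

At $t=T$, (22) gives $\|p_T\|<\gamma/2$, so the algorithm stops. Summing (9) gives $\mathbf f(t)=\mathbf f(T)-\Theta\beta(t)+\tilde O(m^{-1/6})$. Together with (22), this proves the bound on $\hat{\mathbf f}(t)$. ∎

## G Proof of Theorem 3

Here "polynomial" means bounded by an absolute power of $M$.

**Comparison with kernel dynamics.** Since $\mathbb E\|\mathbf f(0)\|^2=n/4$, we have $\|\mathbf f(0)\|\le\sqrt{n/\delta}$ except with probability $\delta/4$. Put
$$A=I-\eta\Theta,\qquad\Lambda=\frac{2n}\lambda\big(\delta^{-1/2}+2J+1\big).$$
Then $I/2\preceq A\preceq(1-\eta\lambda)I$.

Let $e(t)=y(t)-\mathbf f(t)$. As long as the length is at most $\Lambda$, (9) shows that a step replaces $e(t)$ by $Ae(t)$, up to an error $\lesssim\eta m^{-1/6}\|e(t)\|$. Its norm therefore contracts by a factor $1-\eta\lambda/2$. Each change of labels adds at most $2\sqrt n$. Summing the geometric series shows, by induction on $t$, that the length never exceeds $\Lambda$.

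Define the kernel dynamics by
$$\bar{\mathbf f}(0)=\mathbf f(0),\qquad\bar c(t)=\eta(y(t)-\bar{\mathbf f}(t)),\qquad\bar{\mathbf f}(t+1)=\bar{\mathbf f}(t)+\Theta\bar c(t).$$
The errors in (9) propagate through powers of $A$, and $\eta\sum_r\|A^r\|\le1/\lambda$. Hence
$$\sum_t\|c(t)-\bar c(t)\|\lesssim m^{-1/6}.\tag{23}$$

Call $t$ *early* if $k_l<t\le\min\{k_l+r_0,k_{l+1}\}$ for some $l$, and put
$$\gamma=\frac{\delta\eta\lambda}{16(J+1)r_0}.$$
We choose a polynomial $r_0$ with $(1-\eta\lambda)^{r_0}\Lambda\le\gamma/2$. After the early times of a phase, $\bar{\mathbf f}$ stays within $\gamma/2$ of its last early value until that phase ends.

Suppose that $\|\bar{\mathbf f}(t)-\bar{\mathbf f}(k_j)\|\ge\gamma$ for all early $t>k_j$. Then this distance is at least $\gamma/2$ for all $t>k_j$. By $\|\Theta\|\le n/2$ and (23),
$$\|\beta(t)-\beta(k_j)\|\ge\frac\gamma{2n}\qquad\text{for all }t>k_j.\tag{24}$$

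**(a)** For $t\ge1$, the vector $\bar{\mathbf f}(t)-\mathbf f(0)$ equals $-(I-A^t)\mathbf f(0)$ plus a vector determined by the labels. Also $I-A^t\succeq\eta\lambda I$. So, given the labels, its norm can be below $\gamma$ only if $\mathbf f_1(0)$ lies in a fixed interval of length $2\gamma/(\eta\lambda)$.

Given $W$ and $V$, the variable $\mathbf f_1(0)$ is Gaussian with variance $\|\sigma(g_1)\|^2/m$. With high probability this is at least $1/8$, and then the density is at most $2$. A union bound over the early times gives (24) for $j=0$, with additional failure probability $\delta/4$.

The first iteration in Appendix F uses only the separation of $\beta(0)$ from the other positions. It therefore returns $\beta(0)$, $\mathbf f(0)$ and $c(0)$ to any prescribed inverse polynomial accuracy. Rounding $\mathbf f(0)+c(0)/\eta=y^{(0)}$ recovers the labels. The high-probability events used above fail with total probability at most $\delta/2$.

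**(b)** Let $j\ge1$, and let $t=k_l+r$ be early, with $l\ge j$ and $r\ge1$. Then
$$\bar{\mathbf f}(t)=A^r\bar{\mathbf f}(k_l)+(I-A^r)y^{(l)}.$$
Condition on the initialization and on $y^{(0)},\dots,y^{(l-1)}$. This fixes $\bar{\mathbf f}(k_l)$ and $\bar{\mathbf f}(k_j)$. Distinct values of $y^{(l)}$ give points $\bar{\mathbf f}(t)$ that are at least $2\eta\lambda\ge2\gamma$ apart. At most one of them is at distance less than $\gamma$ from $\bar{\mathbf f}(k_j)$. Thus (24) holds for all $j\ge1$, except with probability $J(J+1)r_02^{-n}$.

Choose an inverse polynomial $\rho$ with $\Lambda\big(2n\rho/(\sqrt\lambda\gamma)\big)^3\le\eta/10$. By Theorem 1, (6) and (24), for every $i$,
$$\Big|R_i^\rho(\beta(k_j))-\sum_{t<k_j}c_i(t)\chi_i^\rho(\beta(t)-\beta(k_j))-c_i(k_j)\Big|\le\frac\eta5.\tag{25}$$

Suppose $y^{(0)},\dots,y^{(j-1)}$ have been recovered. Run the kernel dynamics up to time $k_j$, starting from the estimates of $\mathbf f(0)$ and $\beta(0)$ in (a). By (23) and the contraction of $A$, this gives $\mathbf f(k_j)$, the positions up to time $k_j$, and the earlier steps (in summed norm) to any prescribed inverse polynomial accuracy.

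Since $\chi_i^\rho$ has a polynomial Lipschitz constant, Theorem 1 shows that (25) still holds with these estimates, with $\eta/4$ on the right. Rounding $\mathbf f(k_j)+c(k_j)/\eta$ then gives $y^{(j)}$. The labels are recovered exactly, so readout errors do not accumulate across phases.

**(c)** For $t'<t$, the vector $\bar{\mathbf f}(t)-\bar{\mathbf f}(t')$ is affine in $\mathbf f(0)$, with linear part $-A^{t'}(I-A^{t-t'})$. All singular values of this matrix are at least $2^{-T}\eta\lambda$. Apply the argument of (a) to all pairs of times, with
$$\gamma=\frac{\delta\eta\lambda\,2^{-T}}{16T^2}.$$
Together with (23), it shows that the history is $(\gamma/n)$-self-avoiding, with additional failure probability $\delta/4$. Apply Theorem 2 with $\epsilon=\eta/10$ and failure probability $\delta/4$, and round $\hat{\mathbf f}(t)+\hat c(t)/\eta$. ∎

## H Proof of Proposition 2

Call $F=\{j:w^Tx_j\ge0\}$ the *active set* of $w$, and let $x_F=\sum_{j\in F}x_j$. Then
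$$x_F^Tx_i>\frac12\quad(i\in F),\qquad x_F^Tx_i=-\frac{|F|}{2n}\quad(i\notin F).$$
Adding a nonnegative multiple of $x_F$ to $w$ therefore preserves its active set.

A neuron with $a_r=0$ never moves. For any other neuron, put $\mu=|a_r|/\sqrt m$. If $a_r>0$, the first step adds $4\Lambda\mu x_F$, where $F$ is the initial active set, and the second step removes half of this. If $a_r<0$, the second step adds $2\Lambda\mu x_F$, where $F$ is the active set after the first step. In both cases,
$$w_r(2)=w'+2\Lambda\mu x_F$$
for some $w'$ with active set $F$.

If $F$ is empty, the neuron never moves again. Otherwise, its active preactivations exceed $\Lambda\mu$ and its inactive ones are below $-\Lambda\mu/n$. While the active set remains $F$, the remaining steps change these by at most $\Lambda\mu$ and $\Lambda\mu/(2n)$, respectively. By induction the active set never changes, and so
$$w_r(T)=w_r(2)+\frac{a_r}{\sqrt m}\sum_{j\in F}\Big(\sum_{t=2}^{T-1}c_j(t)\Big)x_j.$$
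This depends on the remaining steps only through their sum. ∎
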